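# An Exact Lower Bound Theorem for Partition Polytopes of Pointed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *$p$-partition polytope* of a set $A$ of $n$ vectors in $d$-space has one vertex for each labeling of $A$ by the largest of $p$ linear forms. We ask which sets admit the fewest such labelings. Let $p,d\ge2$, and suppose that $A$ spans $\mathbb R^d$, lies in an open halfspace, and contains no vector that is a positive multiple of another. We prove that there are at least $p^{d-2}\sum_k\binom{n-d+1}{k-1}\binom pk k!$ vertices. For $p\ge3$, equality holds exactly when all but $d-2$ of the vectors lie in a two-dimensional subspace. For $p=2$ the inequality is Shannon's bound on the number of regions of a hyperplane arrangement. If the halfspace condition is dropped, the minimum falls by exactly $p^{d-1}$, provided that $p\ge3$ and $n-d$ exceeds a constant depending only on $p$. In that range this determines the function $l_{p,d}(n)$ of Fukuda, Onn and Rosta.

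**Key words:** partition polytope, lower bound theorem, near pencil, power diagram, hyperplane arrangement

## 1. Partition polytopes with few vertices

Let $A$ be a set of $n$ nonzero vectors in $\mathbb R^d$, and let $p\ge2$. We regard an ordered partition of $A$ into $p$ possibly empty parts as a *labeling* $\pi:A\to[p]=\{1,\dots,p\}$. Let $A^\pi$ be the $d\times p$ matrix whose $i$th column is the sum of the vectors labeled $i$. The convex hull of these matrices is the *partition polytope* $\mathcal P_A^p$. We write $v_p(A)$ for its number of vertices.

This polytope is a Minkowski sum of $n$ simplices, one for each vector. Its vertices therefore correspond bijectively to the *vertex labelings*: those $\pi$ for which there are linear forms $f_1,\dots,f_p$ with

$$f_{\pi(a)}(a)>f_i(a)\qquad\text{for all }a\in A\text{ and }i\ne\pi(a).\tag{1}$$

A vertex labeling restricts to a vertex labeling of every subset. Conversely, by perturbing the forms, every vertex labeling of a subset extends to one of $A$. Positive rescaling of the vectors does not change the vertex labelings.

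Work on $v_p(A)$ has mostly concerned its maximum. For fixed $d$ and $p$, Onn and Schulman [7] proved the upper bound $O(n^{d(p-1)-1})$, and Aviran and Onn [3] constructed sets with $\Omega(n^{\lfloor(d-1)/2\rfloor p})$ vertices. The vertices for $p=2$ and for $d=2$ are characterized in [2]. In learning theory, the labelings (1) are those of multiclass linear predictors; see [6] for their Natarajan dimension.

The minimum was brought into play by Fukuda, Onn and Rosta [5], whose algorithm for convex maximization over partitions spends polynomial time per vertex. They call $A$ *free* if none of its vectors is a positive multiple of another. They define $l_{p,d}(n)$ as the least $v_p(A)$ over free $n$-sets whose polytope has maximal dimension, that is, over those spanning $\mathbb R^d$. An example gives them $l_{p,d}(n)\le p^{d-1}(n-d+2)^{p-1}$. They give no bound in the other direction.

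We ask which instances have the fewest vertices, and exactly how many these are. Call $A$ *pointed* if it lies in an open halfspace whose boundary contains the origin. Up to scaling, pointed free sets are sets of distinct points in affine $(d-1)$-space, and their vertex labelings are the partitions cut out by power diagrams. A spanning pointed free set is a *near pencil* if $n-d+2$ of its vectors lie in a two-dimensional subspace. Put

$$(x)_j=x(x-1)\cdots(x-j+1),\qquad R(m,q)=\sum_{j\ge0}\binom mj(q)_j .$$

THEOREM 1. *Let $p\ge2$ and $n\ge d\ge2$. Every pointed free set $A$ of $n$ vectors spanning $\mathbb R^d$ satisfies*

$$v_p(A)\ \ge\ p^{d-1}R(n-d+1,p-1)\ =\ p^{d-2}\sum_{k=1}^p\binom{n-d+1}{k-1}(p)_k .$$

*Near pencils attain equality, and for $p\ge3$ no other sets do.*

The example in [5] is a near pencil, and the last sum appears in the proof of Lemma 5.1 there. Theorem 1 shows that this example is optimal among pointed sets for all values of the parameters, and that for $p\ge3$ it is essentially the only optimum.

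For $p=2$ the inequality is due to Shannon [8]: an essential central arrangement of $n$ hyperplanes in $\mathbb R^d$ has at least $2^{d-1}(n-d+2)$ regions. In that case the count depends only on the matroid of $A$ [9]. This fails for $p\ge3$. Three pairwise independent vectors in the plane have $p^3-p^2+p$ vertex labelings if they are pointed, and $p^3-p$ otherwise.

We derive Theorem 1 from a finer inequality. Take faces $\{0\}=G_0\subset G_1\subset\dots\subset G_d$ of the cone generated by $A$, with $\dim G_s=s$. The sets $A_s=A\cap(G_s\setminus G_{s-1})$ are the *layers* of this flag.

THEOREM 2. *Let $A$ be pointed, free and spanning, and let $m_1,\dots,m_d$ be the layer sizes of any flag of faces. Then*

$$v_p(A)\ \ge\sum_{\substack{h_1,\dots,h_d\ge0\\ h_1+\dots+h_d\le p-1}}(p-1)_{h_1+\dots+h_d}\ \prod_{s=1}^d\binom{m_s-1}{h_s}(p-h_s).$$

Sets that are not pointed can have slightly fewer vertices.

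THEOREM 3. *For each $p\ge3$ there is a constant $c_0(p)$ such that, whenever $d\ge2$ and $n-d\ge c_0(p)$,*

$$l_{p,d}(n)=p^{d-1}\bigl(R(n-d+1,p-1)-1\bigr).$$

Thus, for fixed $p\ge3$ and $d\ge2$, we have $l_{p,d}(n)\sim p^{d-1}n^{p-1}$, and the estimate of [5] is asymptotically exact. We do not know whether the formula of Theorem 3 holds for all $n>d$.

In Section 2 we construct a family of vertex labelings from a flag. In Section 3 we count this family and prove Theorems 2 and 1. Section 4 contains the proof of Theorem 3.

## 2. Constructing vertices along a flag

Throughout Sections 2 and 3, $A$ is pointed, free and spanning, and a flag of faces is fixed. Choose $e_s\in A_s$ for each $s$, and use $e_1,\dots,e_d$ as a basis. After rescaling, every $a\in A_s$ has $a_s=1$ and $a_{s+1}=\dots=a_d=0$.

An *$s$-cell* is a maximal subset of $A_s\cup\dots\cup A_d$ whose vectors agree in coordinates $s,\dots,d$. Every cell lies in one layer, and the $1$-cells are single vectors. An $(s+1)$-cell $X$ is a union of $s$-cells $X_1,\dots,X_t$, its *children*, which we list by decreasing $s$th coordinate. The $s$-cells are $A_s$ and the children of the $(s+1)$-cells. We regard the level $s$ as part of the data of a cell.

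A family of nonempty sets of labels is a *forest* if its bipartite incidence graph has no cycle. Equivalently, the sets can be listed so that each meets the union of its predecessors in at most one label. The *components* of a forest are the classes into which this graph divides $[p]$. An unused label is a component by itself. Adding a set preserves the forest property exactly when the set meets each component at most once.

For a labeling $\pi$ write $D_s=\pi(A_s)$. Call $\pi$ *tame* if the following conditions hold.

**(T1)** The sets $D_1,\dots,D_d$ form a forest.

**(T2)** For every $(s+1)$-cell $X$, with children $X_1,\dots,X_t$, there is a linear order $\prec_X$ on $\pi(X)$ with two properties. First, $\pi(a)\preceq_X\pi(b)$ whenever $a\in X_k$, $b\in X_{k'}$ and $k<k'$. Second, a label of $D_s$, if one occurs in $X$, comes first.

LEMMA 2.1. *Every tame labeling is a vertex labeling.*

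*Proof.* We first show that for every $s$ the label sets of the $s$-cells, together with $D_1,\dots,D_{s-1}$, form a forest. For $s=d$ this is (T1). Passing from $s+1$ to $s$ replaces each $\pi(X)$ by $\pi(X_1),\dots,\pi(X_t)$. By (T2) these are intervals of $\prec_X$, each meeting the union of its predecessors in at most one label. So they form a forest. Replacing a member of a forest by a forest of its subsets creates no cycle, and the claim follows.

We now prove the following by downward induction on $s$. There are linear forms $f_1,\dots,f_p$ in the coordinates $x_s,\dots,x_d$ such that, on every $s$-cell $X$, the maximum of the $f_i$ is attained exactly for $i\in\pi(X)$. For $s=1$ this is (1). For $s=d+1$ there are no cells, and we take the zero forms.

Suppose such forms $f_i$ are given for $s+1$. List the $(s+1)$-cells so that each label set meets the union of the earlier ones at most once. Along this list, the orders $\prec_X$ can be merged one at a time into a single linear order. No label of $D_s$ has a predecessor in any $\prec_X$. Hence there are real numbers $\omega_1,\dots,\omega_p$ with

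$$\omega_i=0\ \ (i\in D_s),\qquad \omega_i<0\ \ (i\notin D_s),\qquad \omega_i>\omega_{i'}\ \text{ whenever }i\prec_Xi'.$$

Consider an $(s+1)$-cell $X$ whose children have $s$th coordinates $\tau_1>\dots>\tau_t$. Choose intercepts $w_{X,i}$ for the lines $\tau\mapsto w_{X,i}+\omega_i\tau$, $i\in\pi(X)$, as follows. Let $i\prec_Xi'$ be consecutive labels. If both occur in a child $X_k$, make their lines cross at $\tau_k$. Otherwise $i$ occurs last in some $X_k$ and $i'$ occurs first in $X_{k+1}$, and we make their lines cross strictly between $\tau_k$ and $\tau_{k+1}$.

Along $\prec_X$ the slopes decrease and the crossing points weakly decrease. Consequently, the highest lines at $\tau_k$ are exactly those with labels in $\pi(X_k)$.

Next choose linear forms $g_i$ in $x_{s+1},\dots,x_d$ such that, on each $(s+1)$-cell $X$, the value of $g_i-w_{X,i}$ is the same for all $i\in\pi(X)$. This can be done along the list of cells. When $X$ is reached, at most one of its labels has its form fixed. The other forms can be given any values on $X$, because the vectors of $X$ share a nonzero tuple of coordinates $s+1,\dots,d$. Put $g_i=0$ for all remaining labels.

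For small $\epsilon>0$, the forms $f_i+\epsilon(g_i+\omega_ix_s)$ have the required maximizers on every child of every $(s+1)$-cell. On $A_s$ their values are $\epsilon\omega_i$, so the maximizers there are the labels of $D_s$. This completes the induction. □

## 3. Counting tame labelings: the lower bound theorem

The number $R(m,q)$ counts the matchings of all sizes in the complete bipartite graph $K_{m,q}$. This gives

$$R(m+m',q)=\sum_h\binom{m'}h(q)_h\,R(m,q-h),\tag{2}$$

$$R(m,q+1)=R(m,q)+mR(m-1,q),\tag{3}$$

$$R(m+1,q)=\sum_h\binom mh(q)_h\,(q+1-h).\tag{4}$$

Here and below, a term with coefficient zero is omitted even if an argument of $R$ is negative.

We shall label the layers in increasing order. Fix $r$ and the sets $D_1,\dots,D_{r-1}$. Call a nonempty set $U$ of labels *thin* if it meets each of these sets at most once. For a cell $X\subseteq A_r$ and a thin set $U$, let $T(X,U)$ be the set of maps $X\to U$ satisfying (T2) at $X$ and at all its descendants. For a set $W$ of labels, let $z_W(\pi)$ be the number of labels of $W$ that $\pi$ does not use.

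Counting $T(X,U)$ is not enough, because the labels left unused determine how many choices remain for later layers. The next lemma controls both quantities.

LEMMA 3.1. *Let $X\subseteq A_r$ be a cell with $m$ vectors, let $U$ be thin with $q+1$ labels, and put $T=T(X,U)$.*

**(a)** *For every $j\ge0$,*

$$\sum_{\pi\in T}(z_U(\pi))_j\ \ge\ (q)_j\bigl[R(m,q-j)+jR(m-1,q-j)\bigr].$$

*In particular, $|T|\ge R(m,q)$.*

**(b)** *Each label of $U$ is used by at least $R(m-1,q)$ members of $T$.*

**(c)** *If $\ell\in U$ and $W\subseteq U\setminus\{\ell\}$, then for every $j\ge0$,*

$$\sum_{\pi\in T}(z_W(\pi))_j\ge(|W|)_jR(m,q-j),\qquad \sum_{\substack{\pi\in T\\ \pi\text{ uses }\ell}}(z_W(\pi))_j\ge(|W|)_jR(m-1,q-j).$$

*Proof.* The quantity $(z_W(\pi))_j$ counts the $j$-tuples of distinct labels of $W$ that $\pi$ avoids. So (c) follows by applying (a), with $j=0$, and (b) to the thin sets obtained by deleting such a tuple from $U$.

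We prove (a) and (b) by induction on the level of $X$. For a single vector, $T$ has $q+1$ members, each with $z_U=q$, and both statements hold with equality.

Let $X$ be an $(s+1)$-cell, and let $Y$ be a union of consecutive children of $X$. For $\ell\in U$, let $T(Y,U,\ell)$ consist of the maps $Y\to U$ with the following two properties:

- the restriction to each child $X_k$ lies in $T(X_k,U)$;
- the labels weakly increase from child to child, as in (T2), for some linear order on $U$ that begins with $\ell$.

Take $\ell\in U\cap D_s$ if there is such a label, and take any $\ell\in U$ otherwise. Then $T(X,U,\ell)\subseteq T(X,U)$. It therefore suffices to prove (a) and (b) for all families $T(Y,U,\ell)$, with $m=|Y|$. As above, (c) then follows for these families, with the same $\ell$.

We use a second induction, on the number of children in $Y$. The case of one child is the first induction hypothesis. Otherwise write $Y=X'\cup Y''$, where $X'$ is the first child in $Y$. Put $m'=|X'|$ and $m''=|Y''|$.

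Given $\pi'\in T(X',U)$, let $W$ be the set of labels of $U\setminus\{\ell\}$ that it does not use, and put $w=|W|$. Fix a label $\ell'$ used by $\pi'$, different from $\ell$ if possible. Extend $\pi'$ by any

$$\pi''\in T(Y'',W\cup\{\ell'\},\ell').$$

The resulting map $\pi$ belongs to $T(Y,U,\ell)$. A suitable order begins with $\ell$, continues with the other labels of $\pi'$, ending with $\ell'$, and then lists $W$ in the order belonging to $\pi''$. We count only these extensions.

For (a), let $\delta=1$ if $\pi'$ avoids $\ell$, and let $\delta=0$ otherwise. Then $z_U(\pi)=z_W(\pi'')+\delta$. By (c) for $Y''$,

$$\sum_{\pi''}(z_W(\pi''))_j\ \ge\ (w)_jR(m'',w-j)=\sum_h\binom{m''}h(w)_{j+h}.$$

Since $(z+\delta)_j=(z)_j+\delta j(z)_{j-1}$, it follows that

$$\sum_{\pi''}(z_U(\pi))_j\ \ge\ \sum_h\binom{m''}h\bigl[(w)_{j+h}+\delta j(w)_{j+h-1}\bigr].$$

Put $k=j+h$. For $k\ge1$ the bracket is the convex combination

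$$\frac hk(w)_k+\frac jk(w+\delta)_k,$$

where $w=z_{U\setminus\{\ell\}}(\pi')$ and $w+\delta=z_U(\pi')$. By (c) and (a) for $X'$, its sum over all $\pi'$ is at least

$$(q)_k\bigl[R(m',q-k)+jR(m'-1,q-k)\bigr].$$

This also holds for $k=0$, when the bracket is $1$. Summing over $h$ and using (2) proves (a).

For (b), note that each $\pi'$ has at least $R(m'',w)=\sum_h\binom{m''}h(w)_h$ extensions. By (c), the maps $\pi'$ that use $\ell$ have together at least

$$\sum_h\binom{m''}h(q)_hR(m'-1,q-h)=R(m-1,q)$$

extensions. This settles the label $\ell$.

Now let $i\ne\ell$, and put $V=U\setminus\{\ell,i\}$. If $\pi'$ uses $i$, then $w=z_V(\pi')$. By (c), applied with the label $i$, these maps have together at least

$$\sum_h\binom{m''}h(q-1)_hR(m'-1,q-h)=R(m-1,q)-m''R(m-2,q-1)\tag{5}$$

extensions. Both sides of (5) count the matchings of $K_{m-1,q}$ in which a specified vertex on the side of size $q$ is not matched to any of $m''$ specified vertices.

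If instead $\pi'\in T(X',U\setminus\{i\})$, then $w=z+1$ with $z=z_V(\pi')$. By (b) for $Y''$ and by (3), the number of extensions of $\pi'$ that use $i$ is at least

$$R(m''-1,z+1)=R(m''-1,z)+(m''-1)R(m''-2,z).$$

By (c) for $U\setminus\{i\}$ and by (2), the sum of $R(b,z)$ over these $\pi'$ is at least $R(m'+b,q-1)$, for every integer $b\ge0$. We thus obtain at least

$$R(m-1,q-1)+(m''-1)R(m-2,q-1)\ \ge\ m''R(m-2,q-1)$$

further maps using $i$. Adding this to (5) proves (b). □

*Proof of Theorem 2.* Consider the labelings $\sigma$ of $A_1\cup\dots\cup A_r$ that satisfy (T1) and (T2) on these layers. Let $y(\sigma)+1$ be the number of components of the forest $D_1,\dots,D_r$, and put

$$K_r(j)=\sum_\sigma(y(\sigma))_j .$$

Then $K_0(j)=(p-1)_j$, and $K_d(0)$ is the number of tame labelings.

Fix such a labeling of the first $r-1$ layers, with $y+1$ components. Let $U$ contain one label from each component. For each of the $p-y-1$ labels $i\notin U$, obtain $U_i$ from $U$ by substituting $i$ for the representative of its component. All these sets are thin.

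Label $A_r$ either by a member of $T(A_r,U)$, or by a member of some $T(A_r,U_i)$ that uses $i$. These choices are distinct, and they preserve (T1) and (T2). The components met by the new labels merge into one. Hence the new value $y'$ of $y$ is $z_U$ in the first case and $z_{U_i\setminus\{i\}}$ in the second. Parts (a) and (c) of Lemma 3.1, followed by (4), give

$$\begin{aligned}\sum(y')_j&\ge(y)_j\bigl[R(m_r,y-j)+(j+p-y-1)R(m_r-1,y-j)\bigr]\\&=\sum_{h=0}^{p-1}\binom{m_r-1}h(p-h)\,(y)_{j+h},\end{aligned}$$

where the sum on the left runs over these choices. Therefore

$$K_r(j)\ \ge\ \sum_{h=0}^{p-1}\binom{m_r-1}h(p-h)\,K_{r-1}(j+h).$$

Iterating shows that $K_d(0)$ is at least the sum in the theorem. Lemma 2.1 completes the proof. □

*Proof of Theorem 1.* If $h=h_1+\dots+h_d\le p-1$, then

$$\prod_s(p-h_s)\ \ge\ p^{d-1}(p-h).\tag{6}$$

Since $\sum_s(m_s-1)=n-d$, the preceding proof, Vandermonde's identity and (4) show that the number of tame labelings is at least

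$$p^{d-1}\sum_h\binom{n-d}h(p-1)_h(p-h)=p^{d-1}R(n-d+1,p-1).$$

This proves the inequality.

In a vertex labeling of a pointed planar set, each part is an interval of the angular order. A pointed planar set of $t$ vectors therefore has at most $\sum_k\binom{t-1}{k-1}(p)_k$ vertex labelings. Taking $t=n-d+2$ and allowing $p$ labels for each remaining vector, we see that near pencils attain equality.

Now let $p\ge3$ and suppose that equality holds. Then every vertex labeling is tame. Moreover, at most one layer has more than one vector. Otherwise the sum in Theorem 2 has a nonzero term with two of the $h_s$ equal to $1$, and for this term (6) is strict. If all layers are single vectors, then $A$ is a basis, which is a near pencil. So let $A_r$ be the only larger layer.

Suppose that $a,b\in A_r$ differ in at least two coordinates. Let $s<r$ be the last coordinate in which they differ, with $a_s>b_s$. The vectors $e_s,a,b$ are linearly independent. Hence there is a linear form $\xi$, nonzero on every vector of $A$, that is positive at $e_s$ and $b$ and negative at $a$.

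Give label $1$ to the vectors with $\xi>0$ and label $2$ to the others. This is a vertex labeling, realized by $f_1=\xi$, $f_2=-\xi$ and $f_i=0$ for $i\ge3$. But $a$ and $b$ lie in one $(s+1)$-cell, with $a$ in the earlier child. So (T2) puts label $2$ before label $1$, although $1\in D_s$. This is a contradiction.

Thus any two vectors of $A_r$ differ in exactly one coordinate. Comparing each vector with $e_r$ shows that this is always the same coordinate $s$. The $n-d+2$ vectors of $A_r\cup\{e_s\}$ then lie in the span of $e_s$ and $e_r$, and $A$ is a near pencil. □

## 4. Sets that are not pointed

In this section $p\ge3$ and $q=p-1$. Two vectors are *opposite* if one is a negative multiple of the other. Put

$$M(n)=\sum_{k\ge2}\binom{n-1}{k-1}(p)_k=p\bigl(R(n-1,q)-1\bigr).$$

We begin with the plane, where the vertices were described in [2], and give the count directly.

LEMMA 4.1. *Every free set $A$ of $n\ge2$ vectors in $\mathbb R^2$ has $v_p(A)\ge M(n)$. Equality holds if $A$ lies in a closed halfplane through the origin and contains two opposite vectors.*

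*Proof.* Suppose that $k\ge2$ rays avoiding $A$ cut the plane into sectors of angle at most $180^\circ$. Giving distinct labels to the sectors yields a vertex labeling. This is clear for $k=2$. For $k\ge3$, a small perturbation makes all angles less than $180^\circ$, and the sectors are then the normal cones of a convex polygon. Its vertices serve as the forms in (1), and an interior point serves for the unused labels.

We use induction on $n$. For $n=2$, any two distinct labels can be realized, so $v_p(A)\ge p(p-1)=M(2)$. Let $n\ge3$.

Suppose first that some $x\in A$ has no opposite in $A$. We may assume that $A$ has vectors on both sides of the line through $x$. If it does not, then $A$ is pointed, and we replace $x$ by a vector that is not extreme.

Cut $A\setminus\{x\}$ along this line and at $k-2$ of the $n-3$ gaps between consecutive vectors on the same side. Giving distinct labels to the resulting arcs yields $\binom{n-3}{k-2}(p)_k$ vertex labelings. Each has at least $p-k+2$ extensions to $A$. Indeed, after a slight tilt of the line, $x$ can join either neighboring arc, or form its own arc with any unused label. All other vertex labelings of $A\setminus\{x\}$ extend at least once. Hence

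$$v_p(A)-v_p(A\setminus\{x\})\ \ge\ \sum_{k=2}^p\binom{n-3}{k-2}(p)_k(p-k+1)=M(n)-M(n-1),$$

where we used $(p)_k(p-k+1)=(p)_{k+1}+(p)_k$.

Otherwise $A$ consists of $\nu\ge2$ opposite pairs. Use rays that bisect gaps. Every division into arcs with at most $\nu$ vectors each can then be realized, and there are $\binom nk-n\binom{\nu-1}{k-1}$ such divisions into $k\ge2$ arcs. Thus

$$v_p(A)-M(n)\ge\sum_{k\ge2}\Delta_k\,(p)_k,\qquad \Delta_k=\binom{n-1}k-n\binom{\nu-1}{k-1}.$$

For $k\ge3$ we have $\Delta_k\ge0$, because

$$\binom{n-1}k=\frac{n-1}k\binom{2\nu-2}{k-1}\ge\frac{(n-1)2^{k-1}}k\binom{\nu-1}{k-1}\ge n\binom{\nu-1}{k-1}.$$

Also $\Delta_2=-(\nu-1)$ and $\Delta_3=(\nu-1)(\nu^2-2\nu+3)/3\ge\nu-1$. Since $(p)_3\ge(p)_2$, the sum is nonnegative.

Finally, suppose that $A$ lies in a closed halfplane and contains two opposite vectors. In a vertex labeling these two receive different labels, and every part is an interval. Hence $v_p(A)\le M(n)$. □

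For $x\in A$, let $A/x$ be the free set obtained by projecting $A\setminus\operatorname{lin}(x)$ to $\mathbb R^d/\operatorname{lin}(x)$ and keeping one vector from each class of positive multiples. Put

$$\beta(1)=1,\qquad \beta(m)=\max\{2,\ (m/2)^q/p!\}\quad(m\ge2).$$

Part (a) below is a weak form of deletion and restriction [9]. Part (b) rests on the known fact that additive weights can realize any prescribed part sizes; compare [1, 4].

LEMMA 4.2. *Let $A$ be a free set in $\mathbb R^d$.*

**(a)** *For every $x\in A$ we have $v_p(A)\ge p\,v_p(A/x)$ and $v_p(A)\ge v_p(A\setminus\operatorname{lin}(x))+v_p(A/x)$.*

**(b)** *If exactly $m\ge1$ vectors of $A$ lie outside a linear hyperplane $H$, then $v_p(A)\ge p\,\beta(m)\,v_p(A\cap H)$.*

*Proof.* A vertex labeling of $A/x$ lifts to one of $A\setminus\operatorname{lin}(x)$, realized by forms vanishing at $x$. A small perturbation gives $x$ any desired label. All other vertex labelings of $A\setminus\operatorname{lin}(x)$ extend at least once, and (a) follows.

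For (b), let $H=\{x_d=0\}$. Realize a given vertex labeling of $A\cap H$ by generic forms $g_i$ in $x_1,\dots,x_{d-1}$, and consider $f_i=g_i+w_ix_d$. If $m=1$, the weights $w_i$ can give the remaining vector any label. If there is one vector on each side of $H$, they can give these two any distinct labels, and $p(p-1)\ge2p=p\beta(2)$.

Otherwise one side contains $k\ge\max\{2,m/2\}$ vectors, which we may assume to have $x_d=1$. Prescribe how many of them receive each label. Among the assignments $\sigma$ with these part sizes, maximize $\sum_bg_{\sigma(b)}(b)$.

The maximizer is unique. Two maximizers would differ by cyclic exchanges, each of gain zero. But an exchange along distinct labels $i_1,\dots,i_t$ and distinct vectors $b_1,\dots,b_t$ has gain $\sum_u g_{i_u}(b_{u-1}-b_u)$, with indices taken cyclically, and this is nonzero for generic $g$.

Strict complementarity for this transportation problem now gives weights $w_i$ for which $\sigma(b)$ is the unique maximizer of $g_i(b)+w_i$, for every $b$. A small perturbation removes any ties on the other side of $H$. So all $\binom{k+q}q$ lists of part sizes occur. This number is at least $\binom{p+1}2\ge2p$ and at least $k^q/q!$, which proves (b). □

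Consider any complete flag of subspaces spanned by vectors of a spanning free set $A$. If its $s$th step adds $m_s$ vectors, Lemma 4.2(b) gives

$$v_p(A)\ \ge\ p^d\prod_{s=1}^d\beta(m_s).\tag{7}$$

In particular, for fixed $p$, every free set of $N$ vectors in bounded dimension has $\Omega(N^q)$ vertex labelings.

*Proof of Theorem 3.* Put $c=n-d$. Take $c+2\ge3$ vectors in a closed halfplane, two of them opposite, and add $d-2$ vectors that complete a spanning set. By Lemma 4.1 this set has at most $p^{d-2}M(c+2)$ vertex labelings, which is the stated value.

We prove the matching lower bound by induction on $d$, keeping $c$ fixed. The case $d=2$ is Lemma 4.1. If some $A/x$ has $n-1$ vectors, Lemma 4.2(a) gives the induction step. It remains to treat sets with $d\ge3$ and $|A/x|<n-1$ for every $x\in A$. We need a threshold for $c$ that does not depend on $d$.

For such a set, a flag can be continued from any subspace $F$ spanned by vectors of $A$ so that every step adding one vector is followed by a step adding at least two. To see this, suppose that $x$ is the only vector of $A$ in $F'\setminus F$, where $F'=F+\operatorname{lin}(x)$. Then $x$ has no opposite in $A$. Since $|A/x|<n-1$, there are distinct $a,b\in A\setminus\{x\}$ with $a=\lambda b+\mu x$ and $\lambda>0$. Freeness gives $\mu\ne0$. If either of $a,b$ belonged to $F'$, both would belong to $F$, forcing $x\in F$. So the step from $F'$ to $F'+\operatorname{lin}(a)$ adds both $a$ and $b$.

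Start such a flag at $\{0\}$, and let $g\ge d/2$ be the number of steps adding at least two vectors. One step adds more than $c/g$ vectors, so (7) gives

$$v_p(A)\ \ge\ p^d\,2^{g-1}\,\frac{(c/2g)^q}{p!}.$$

On the other hand, $R(c+1,q)\le(c+2)^q\le(3c)^q$ for $c\ge1$. Since $2^g$ grows faster than $g^q$, there is a $d_0(p)$ such that the desired bound holds whenever $d\ge d_0(p)$ and $c\ge1$.

Only finitely many dimensions remain. Fix $d$ with $3\le d<d_0(p)$, and suppose that sets of the above kind violate the bound for arbitrarily large $n$. Along such a sequence,

$$v_p(A)\le(1+o(1))\,p^{d-1}n^q.\tag{8}$$

Let $k$ be the largest number of vectors of $A$ in a two-dimensional subspace. Continue a flag as above from such a subspace, chosen to be spanned by vectors of $A$. Lemmas 4.1 and 4.2(b) give

$$v_p(A)\ \ge\ M(k)\,p^{d-2}\prod_{s=3}^d\beta(m_s).\tag{9}$$

Here the largest of $m_3,\dots,m_d$ is at least $\max\{2,(n-k)/d\}$, and $M(k)\sim pk^q$ as $k\to\infty$. After passing to a subsequence, we are in one of three cases.

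1. If $k/n\to1$, then (9) gives $v_p(A)\ge(2-o(1))p^{d-1}n^q$.
2. If $k\to\infty$ while $k/n$ stays bounded away from $1$, then (9) gives $v_p(A)=\Omega(k^qn^q)$.
3. If $k$ is bounded, let $B\subseteq A$ have at least $n/2$ vectors, and let $x\in B$. Then $|B/x|\ge(|B|-2)/k$, so $v_p(B/x)=\Omega(n^q)$ by (7). Deleting $\lfloor n/4\rfloor$ lines in succession and applying the second inequality of Lemma 4.2(a) each time gives $v_p(A)=\Omega(n^{q+1})$.

Each case contradicts (8). So every remaining dimension has a threshold for $c$, and we take $c_0(p)\ge1$ to be at least as large as all of these. □
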